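# The Price of Last-Iterate Convergence in Matrix Games with Observed Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the $\widetilde{\mathcal O}(\sqrt{d/t})$ last-iterate rate for zero-sum matrix games with bandit feedback and observed actions can be improved when payoffs have little or no noise. A noiseless game with $d$ actions per player can be solved exactly in $d^2$ rounds. We prove that any algorithm keeping the anytime guarantee of Zhang (2026) nevertheless has worst-case duality gap $\Omega(d^{3/2}/t)$ from round $d^2$ until round $\exp(\Omega(d^{1/4}))$. We also give a matching algorithm. Without knowing the payoff variance $\sigma^2$, it achieves gap $\widetilde{\mathcal O}(\min\{\sqrt{d/t},\,\sigma\sqrt{d/t}+d^{3/2}/t\})$ at all rounds. For noiseless games, these results identify all achievable nonincreasing anytime bounds $B$, up to logarithmic factors: at each round $t$, either $B(t)\gtrsim\min\{1,\sqrt{d/t},d^{3/2}/t\}$ or $\sum_{s<t}B(s)^2\gtrsim d^2$.

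## 1 Introduction

We study two players who learn an unknown $d\times d$ zero-sum game by playing it. After each round they see both sampled actions and one payoff. A last-iterate guarantee requires the strategies used in every round to be near equilibrium. This restricts exploration, and it is natural to ask what the restriction costs.

When the opponent's action is hidden, uncoupled players pay a polynomial price (Fiegel et al., 2025). When it is observed, recent results suggest that there is almost no price. Hait et al. (2026) obtain a duality gap of $\widetilde{\mathcal O}(d^2/\sqrt t)$ at every round $t$, and Zhang (2026) improves this to $\widetilde{\mathcal O}(\sqrt{d/t})$. The latter matches a bandit lower bound that holds even if exploration is unrestricted.

That lower bound comes entirely from payoff noise. With variance $\sigma^2$ it is $\Omega(\sigma\sqrt{d/t})$, and it vanishes when the actions determine the payoff, as in self-play between deterministic programs. Such a game can be solved by reading its $d^2$ entries, but doing so means playing badly for $d^2$ rounds. This raises the following question:

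> *How much can an algorithm gain from low noise if it must keep the $\widetilde{\mathcal O}(\sqrt{d/t})$ guarantee along the way?*

**Table 1.** Anytime last-iterate bounds with observed actions, for $t\ge d$ and payoff variance at most $\sigma^2$. The last row applies while the squares of the earlier guarantees sum to at most $cd^2$.

| Work | Duality gap at round $t$ | Case $\sigma=0$, $t\ge d^2$ |
|---|---|---|
| Hait et al. (2026) | $\widetilde{\mathcal O}(d^2/\sqrt t)$ | $\widetilde{\mathcal O}(d^2/\sqrt t)$ |
| Zhang (2026) | $\widetilde{\mathcal O}(\sqrt{d/t})$ | $\widetilde{\mathcal O}(\sqrt{d/t})$ |
| Bandit lower bound | $\Omega(\sigma\sqrt{d/t})$ | $0$ |
| **Our upper bound** | $\widetilde{\mathcal O}(\min\{\sqrt{d/t},\sigma\sqrt{d/t}+d^{3/2}/t\})$ | $\widetilde{\mathcal O}(d^{3/2}/t)$ |
| **Our lower bound** | $\Omega(\min\{\sqrt{d/t},\sigma\sqrt{d/t}+d^{3/2}/t\})$ | $\Omega(d^{3/2}/t)$ |

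**Our results.** Up to logarithmic factors, the answer is the rate
$$
r_\sigma(t)=\min\Big\{1,\ \sqrt{\frac dt},\ \sigma\sqrt{\frac dt}+\frac{d^{3/2}}t\Big\}.
$$
If an algorithm guarantees gap $B(t)$ at every round, then $B(T)=\Omega(r_\sigma(T))$ as long as $\sum_{t<T}B(t)^2\le cd^2$ (Theorem 1). Under the guarantee of Zhang (2026), this sum is only $\mathcal O(d\log^4(dT))$. Keeping that guarantee therefore raises the time to solve a noiseless game exactly from $d^2$ to at least $\exp(\Omega(d^{1/4}))$ rounds. We know of no earlier minimax lower bound on the duality gap in this model that exceeds the cost of unrestricted exploration.

Conversely, one algorithm attains $\widetilde{\mathcal O}(r_\sigma(t))$ for all $t$ and $\sigma$ (Theorem 2). The threshold $d^2$ is also sharp up to a logarithm, which yields a characterization of the achievable bounds for noiseless games (Theorem 3).

**Technical ideas.** Our hard game is a variant of rock–paper–scissors. The stake between rock and paper is a small number $\gamma$, and a tie at scissors is settled by a large hidden game. A pair with gap $\varepsilon$ plays scissors with probability $\mathcal O(\gamma+\varepsilon)$, so it sees the hidden game with probability $\mathcal O(\gamma^2+\varepsilon^2)$. Yet reaching a gap much below $\gamma^2/\sqrt d$ requires $\Omega(d^2)$ hidden entries. Taking $\gamma$ of order $d/\sqrt T$ gives the lower bound.

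The algorithm builds on the adaptive averaging and ratio correction of Zhang (2026). It treats the empirical payoff matrix by an implicit step and importance-weights only the residual. The residual can be large on rarely seen entries. We bound its second moment by a product of a row scale and a column scale, and use these scales to set a learning rate for each action.

## 2 Preliminaries

**Notation.** Let $[d]=\{1,\dots,d\}$, let $\Delta_d$ be the probability simplex, and let $\mathbf 1$ be the all-ones vector. Logarithms are natural. The symbols $c$ and $C$ denote positive universal constants.

**Problem formulation.** A game with $d\ge2$ actions per player assigns to each pair $(i,j)$ a payoff distribution on $[-1,1]$, with mean $A_{ij}$ and variance $\sigma_{ij}^2$. It has *noise level* $\sigma\in[0,1]$ if all $\sigma_{ij}\le\sigma$.

In round $t$, the algorithm chooses $x_t,y_t\in\Delta_d$ from the past observations and any internal randomness. Actions $I_t\sim x_t$ and $J_t\sim y_t$ are drawn independently. Both players see $(I_t,J_t)$ and a fresh payoff $R_t$ from that pair's distribution. The row player minimizes, and the duality gap is
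$$
\operatorname{Gap}(x,y)=\max_j(A^\top x)_j-\min_i(Ay)_i\in[0,2].
$$

A function $B$ is *$(\sigma,\delta)$-achievable* if some algorithm satisfies
$$
\mathbb P\big(\forall t\ge1:\ \operatorname{Gap}(x_t,y_t)\le B(t)\big)\ge1-\delta
$$
on every $d\times d$ game with noise level $\sigma$. We write $\Sigma_B(T)=\sum_{t<T}B(t)^2$.

## 3 Algorithm

The algorithm runs in phases, each of which improves a positive baseline pair $(p,q)$. We measure baselines by the stronger criterion
$$
\operatorname{Gap}_\mu(p,q)=\max_{i,j}\Big\{(A^\top p)_j-(Aq)_i+\frac\mu{p_i}+\frac\mu{q_j}\Big\}.
$$
When this is small, an action can be rare only if it is suboptimal by a large margin. The margin leaves room for errors in estimating that action's payoffs.

**Phase structure.** Let $C_0=2^{20}$. Phase $k=0,1,\dots$ uses
$$
\begin{gathered}
\varepsilon=2^{2-k},\qquad L=\big\lceil C_0(\log(d/\delta)+k+1)\big\rceil,\qquad \eta=\frac{C_0L^4}{\varepsilon},\\
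b=64L,\qquad \mu=\frac{5L}{\eta d},\qquad \vartheta=\frac1{C_0^2L^3}.
\end{gathered}
$$
It makes *attempts* from the same baseline until one succeeds. An attempt has a budget $N\ge C_0dL^2$, which determines
$$
\alpha=\frac{8L}N,\qquad \nu^2=\frac{\vartheta}{\eta^2d\alpha}=\frac{N\varepsilon^2}{8C_0^4L^{12}d}. \tag{1}
$$
In particular, $d\alpha\le1/12$ and $b\alpha\le1/12$. An attempt first plays $(p,q)$ for $N$ warm-up rounds. It then runs learning rounds, indexed by $t=1,2,\dots$.

**Averaging and scales.** Start from $X_1=z_1=p$, $Y_1=z_1'=q$ and $\tau_1=1$. Learning round $t$ plays $x_t=X_t/\tau_t$ and $y_t=Y_t/\tau_t$. It also chooses auxiliary strategies $u_t,v_t$ and a weight $a_t$, and sets
$$
X_{t+1}=X_t+a_tu_t,\qquad Y_{t+1}=Y_t+a_tv_t,\qquad \tau_{t+1}=\tau_t+a_t. \tag{2}
$$
The exposure, scale and relative increment of row $i$ are
$$
S_{t,i}=Np_i+\sum_{s<t}X_{s,i},\qquad w_{t,i}=1+\frac N{dS_{t,i}},\qquad \kappa_{t,i}=\frac{a_tu_{t,i}}{X_{t,i}}.
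$$
Define $S'_{t,j},w'_{t,j},\kappa'_{t,j}$ in the same way from $q,Y,v$. The scales are nonincreasing in $t$.

**Estimating the payoffs.** Suppose entry $(i,j)$ has been observed $n$ times in this attempt before learning round $t$. Let $M_{t,ij}$ be the mean of these observations, and let $\hat s^2$ be their mean squared deviation from it. Put $V_{t,ij}=\min\{4,\,2\hat s^2+14L/n\}$. If $n=0$, put $M_{t,ij}=0$ and $V_{t,ij}=4$. The attempt continues only if it passes the *variance test*
$$
V_{t,ij}\le\nu^2w_{t,i}w'_{t,j}\qquad\text{for all }i,j. \tag{3}
$$

**The implicit step.** Choose positive $u_t,v_t\in\Delta_d$, a weight $a_t\in(0,\alpha]$ and scalars $\theta_t,\theta_t'$ such that, for all $i,j$,
$$
w_{t,i}\log\frac{z_{t,i}}{u_{t,i}}=\eta a_t(M_tv_t)_i-\theta_t,\qquad
w'_{t,j}\log\frac{z'_{t,j}}{v_{t,j}}=-\eta a_t(M_t^\top u_t)_j-\theta_t', \tag{4}
$$
$$
da_t+\sum_i\kappa_{t,i}+\sum_j\kappa'_{t,j}=d\alpha. \tag{5}
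$$
To see that this is possible, fix $a_t=a\ge0$. Then (4) gives the optimality conditions of
$$
\min_{u\in\Delta_d}\max_{v\in\Delta_d}\ \eta a\,u^\top M_tv+\sum_iw_{t,i}u_i\Big(\log\frac{u_i}{z_{t,i}}-1\Big)-\sum_jw'_{t,j}v_j\Big(\log\frac{v_j}{z'_{t,j}}-1\Big).
$$
This strictly convex–concave problem has a unique saddle point, which is positive and continuous in $a$. The left side of (5) vanishes at $a=0$ and exceeds $d\alpha$ at $a=\alpha$. We take the smallest solution.

**The residual step.** After observing $(I_t,J_t,R_t)$, set
$$
\rho_t=\frac{\eta a_t(R_t-M_{t,I_tJ_t})}{x_{t,I_t}y_{t,J_t}},\qquad
g_{t,i}=\mathbf 1\{I_t=i\}\frac{v_{t,J_t}\rho_t}{w_{t,i}},\qquad
h_{t,j}=-\mathbf 1\{J_t=j\}\frac{u_{t,I_t}\rho_t}{w'_{t,j}}.
$$
Let $\hat g_t,\hat h_t$ be these vectors with each coordinate clipped to $[-1,1]$, and update
$$
z_{t+1,i}=u_{t,i}\exp(-\hat g_{t,i}+ba_t-\kappa_{t,i}),\qquad
z'_{t+1,j}=v_{t,j}\exp(-\hat h_{t,j}+ba_t-\kappa'_{t,j}). \tag{6}
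$$
The term $\kappa$ is a linearized ratio correction. The bonus $ba_t$ builds the margin needed by the next baseline. Finally, the algorithm tracks
$$
\begin{gathered}
K_t=\sum_i\frac{w_{t,i}u_{t,i}^2}{X_{t,i}}+\sum_j\frac{w'_{t,j}v_{t,j}^2}{Y_{t,j}},\qquad Q_n=\sum_{t\le n}a_tK_t,\\
Z_n=\sum_{t\le n}\Big(\sum_iw_{t,i}u_{t,i}g_{t,i}^2+\sum_jw'_{t,j}v_{t,j}h_{t,j}^2\Big).
\end{gathered}
$$

> **Algorithm 1. Implicit averaging with exposure-dependent scales**
>
> **Input:** $d$ and $\delta$. Initialize $p=q=\mathbf 1/d$.
>
> In phase $k=0,1,\dots$, try the budgets $N=2^lC_0dL^2$ for $l=0,1,\dots$, each up to $L$ times, until an attempt returns a pair. That pair becomes $(p,q)$.
>
> **Attempt:**
> 1. Play $(p,q)$ for $N$ rounds and initialize $X_1,Y_1,z_1,z_1',\tau_1$.
> 2. For $t=1,2,\dots$:
>    - Abort if (3) fails.
>    - Solve (4)–(5), play $(x_t,y_t)$, and update by (2) and (6).
>    - Abort if $16Z_t>1+Q_t$.
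>    - If $\tau_{t+1}\ge4$, return $(x_{t+1},y_{t+1})$.

**Comparison with prior algorithms.** The retained baseline, adaptive weight and ratio correction come from Zhang (2026), who builds on the averaging reduction of Cai et al. (2025). Zhang's estimates weight the whole payoff, so they have variance even in a noiseless game. Ours weight only the residual, as in bandit learning with predictions (Rakhlin and Sridharan, 2013; Wei and Luo, 2018).

The implicit step is the conceptual prox step of Nemirovski (2004), with the weighted entropy of multi-scale expert algorithms (Bubeck et al., 2017; Chen et al., 2021). The bonus resembles that of Exp3.P (Auer et al., 2002). Margins of order $1/p_i$ appear in Agarwal et al. (2014) and, for games, in Hait et al. (2026).

The better rate has costs. Algorithm 1 stores $\mathcal O(d^2)$ numbers and solves (4)–(5) exactly, whereas Zhang's method needs $\mathcal O(d)$ time and memory per round. Our logarithmic factor is larger. We also assume a fixed payoff distribution for each entry, where Zhang needs only a fixed conditional mean.

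## 4 Theoretical Guarantees and Analysis

### 4.1 Last-iterate Guarantees

In this subsection, $t$ and $T$ count all rounds of play.

**Theorem 1 (Lower bound).** *There is a universal $c>0$ with the following property. Let $d\ge2$ and $\delta\le1/3$, and let $B$ be $(0,\delta)$-achievable. Then for every $T\ge1$,*
$$
\Sigma_B(T)\le cd^2\quad\Longrightarrow\quad B(T)\ge c\min\Big\{1,\sqrt{\frac dT},\frac{d^{3/2}}T\Big\}=c\,r_0(T).
$$
*If $B$ is $(\sigma,\delta)$-achievable with $\delta\le c$, the same hypothesis gives $B(T)\ge c\,r_\sigma(T)$.*

The theorem covers randomized and centralized algorithms with unlimited computation. The hard game may depend on $T$.

Fix $\delta$, and suppose $B$ is at most the bound $C\sqrt{d/t}\,\log^{3/2}(dt/\delta)$ of Zhang (2026, Theorem 1). Then $\Sigma_B(T)=\mathcal O(d\log^4(dT))$. For large $d$ and some constant $c'>0$, it follows that
$$
B(T)\ge c\,\frac{d^{3/2}}T\qquad\text{for all }\ d^2\le T\le\exp(c'd^{1/4}),
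$$
even if the algorithm knows that there is no noise. This conflict does not arise for the bound of Hait et al. (2026), which is vacuous for long enough to read the whole matrix.

**Theorem 2 (Noise-adaptive upper bound).** *Let $d\ge2$ and $\delta\in(0,1)$. On every game with noise level $\sigma$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\operatorname{Gap}(x_t,y_t)\le C\log^8(dt/\delta)\,r_\sigma(t)\qquad\text{for all }t\ge1.
$$

For $\sigma=0$, the squares of this bound sum to $\mathcal O(d\log^{17}(d/\delta))$ over all time. For fixed $\delta\le1/3$ and large $d$, Theorem 1 therefore applies at every round. No round's guarantee can be improved by more than a logarithmic factor without weakening an earlier one.

**Theorem 3 (Achievable bounds without noise).** *There is a universal $C$ with the following property. Let $\delta\in(0,1)$, and let $B$ be nonincreasing with values in $[0,2]$. Suppose that for every $T\ge1$,*
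$$
\Sigma_B(T)\le Cd^2\log(d/\delta)\quad\Longrightarrow\quad B(T)\ge\min\{2,\ C\log^8(dT/\delta)\,r_0(T)\}.
$$
*Then $B$ is $(0,\delta)$-achievable.*

The conditions in Theorems 1 and 3 differ only by logarithmic factors. Below the threshold $\Sigma_B\approx d^2$, extra exploration does not improve the rate $r_0$. Above it, the gap can be zero.

### 4.2 Theoretical Analysis

Full proofs are in Appendix A. We begin with the lower bound.

Let $H$ be a sign matrix whose rows come in opposite pairs. For $\gamma\in(0,1/6]$, consider the noiseless game
$$
A=\begin{pmatrix}0&-\gamma&\mathbf 1^\top\\ \gamma&0&-\mathbf 1^\top\\ -\mathbf 1&\mathbf 1&H\end{pmatrix}. \tag{7}
$$
Write its strategies as $x=(x^1,x^2,\xi)$ and $y=(y^1,y^2,\zeta)$, and put
$$
\Psi(\xi,\zeta)=\max_j(H^\top\xi)_j+\|H\zeta\|_\infty.
$$
For probability vectors, $\Psi$ is the duality gap in $H$.

**Lemma 4 (Embedding).** *In the game (7), every pair $(x,y)$ satisfies the following.*

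1. *$\|\xi\|_1+\|\zeta\|_1\le2\gamma+\operatorname{Gap}(x,y)$.*
2. *If $\operatorname{Gap}(x,y)\le\gamma/40$, then $\zeta\ne0$. Moreover, $\bar\xi=\xi/\|\zeta\|_1$ and $\bar\zeta=\zeta/\|\zeta\|_1$ satisfy $\|\bar\xi\|_1\le15$ and $\Psi(\bar\xi,\bar\zeta)\le11\operatorname{Gap}(x,y)/\gamma^2$.*

By the first part, accurate play rarely observes $H$. By the second, very accurate play approximately solves $H$. The next lemma shows that this requires many entries. It is a query bound of a familiar type (compare Clarkson et al., 2012), which we prove in the form needed here.

**Lemma 5 (Queries to the hidden game).** *Let $c_1=2^{-12}$ and $m\ge\ell\ge2^{22}$, with $\ell$ a power of two. There is a random $2(m+\ell-1)\times\ell$ sign matrix $H$, with rows in opposite pairs, for which the following holds. Any algorithm that reads at most $c_1m\ell$ entries and outputs $\zeta\in\Delta_\ell$ and $\xi\ge0$ with $\|\xi\|_1\le15$ satisfies*
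$$
\mathbb P\big(\Psi(\xi,\zeta)\le c_1/\sqrt\ell\big)\le1/4.
$$

An algorithm obeying $B$ observes $H$ about $\gamma^2T+\Sigma_B(T)$ times at most before round $T$. If this is well below $m\ell$, the two lemmas force $B(T)=\Omega(\gamma^2/\sqrt\ell)$. Optimizing $\gamma$ and $\ell$ gives Theorem 1.

For the upper bound, fix an attempt and condition on the history at its start. Let $P_{t,ij}$ be the sum of the probabilities of sampling $(i,j)$ over the attempt's rounds before learning round $t$, including the warm-up.

**Lemma 6 (Length and exposure).** *An attempt has at most $N$ learning rounds. Over these rounds,*
$$
\sum_t\kappa_{t,i}\le2L,\qquad w_{t,i}X_{t,i}\ge\frac1{2d},\qquad \sum_t\langle w_t,X_t\rangle\le3NL,
$$
*and likewise for columns. At every variance test, $P_{t,ij}\ge N/(32d^2w_{t,i}w'_{t,j})$.*

The last inequality makes the residual's second moment at most $\widetilde{\mathcal O}(\sigma^2+d^2/N)\,w_{t,i}w'_{t,j}$. The learning rates $\eta/w_{t,i}$ and the ratio correction absorb the two scales.

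**Lemma 7 (Duality gap bound).** *There is an event $\mathcal G$ of probability at least $1-8Nd^2e^{-L}$ on which the following holds. If $\operatorname{Gap}_\mu(p,q)\le\varepsilon$, then every pair played in the attempt has gap at most $2\varepsilon$, and a returned pair has $\operatorname{Gap}_\mu\le\varepsilon/2$.*

Thus an attempt is safe even when its budget is too small. This is why $\sigma$ need not be known.

**Lemma 8 (Sufficient budget).** *Suppose that*
$$
\nu^2\ge\min\{4,\ 4\sigma^2+2816Ld^2/N\}. \tag{8}
$$
*Then the probability that $\mathcal G$ holds and the attempt aborts is at most $1/2$.*

By (1), a budget of $\widetilde{\mathcal O}(\min\{d/\varepsilon^2,\ \sigma^2d/\varepsilon^2+d^{3/2}/\varepsilon\})$ satisfies (8). Summing over phases gives Theorem 2. Theorem 3 follows by alternating Algorithm 1 with rounds that mix in uniform exploration.

## 5 Related Work

**Last-iterate convergence.** Cai et al. (2023, 2025) and Fiegel et al. (2026) give last-iterate rates with hidden actions. Fiegel et al. (2025) prove a lower bound for uncoupled players by using an algorithm's own guarantee to limit its information. We use the same principle, but our obstruction survives observed actions, full coordination and exact payoffs. Hait et al. (2026) explain, using an example of Saha and Krishnamurthy (2022), that evaluating a good pair may require playing bad ones. They report knowing no lower bound with observed actions beyond the bandit bound.

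**Noise and payoff queries.** Ito et al. (2025) obtain faster rates that depend on the structure of the equilibrium, whereas our bounds are uniform over payoff matrices. For Gaussian noise, Abe et al. (2026) prove a lower bound of order $\sigma\sqrt{dT\log d}$ on the cumulative gap for large $T$. They also analyze Thompson sampling after an initial sweep of all entries. With unrestricted exact queries, $\widetilde{\mathcal O}(d/\varepsilon^2)$ entries suffice for gap $\varepsilon$ (Grigoriadis and Khachiyan, 1995), and Fearnley et al. (2015) give lower bounds. Query lower bounds cannot exceed $d^2$, while the main range of Theorem 1 begins there.

## 6 Conclusion

With observed actions, last-iterate convergence is nearly free at constant noise, but it has a price when the noise is small. Keeping the minimax anytime guarantee forces a term $d^{3/2}/t$ for a superpolynomial number of rounds, and one algorithm attains the resulting rate at every noise level. We leave open the optimal logarithmic factors, and whether this rate is attainable with $\mathcal O(d)$ memory.

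**AI use statement.** This paper and its proofs were produced by an AI model and have not been reviewed by a human expert.

## References

- K. Abe, K. Ariu, P.-A. Wang. Thompson sampling for learning in zero-sum games. arXiv:2610.18899, 2026.
- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Online auctions and multi-scale online learning. EC, 2017.
- Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. NeurIPS, 2023.
- Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. From average-iterate to last-iterate convergence in games: A reduction and its applications. NeurIPS, 2025.
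- L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. COLT, 2021.
- K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. *J. ACM*, 2012.
- P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 1945.
- J. Fearnley, M. Gairing, P. Goldberg, R. Savani. Learning equilibria of games via payoff queries. *JMLR*, 2015.
- C. Fiegel, P. Ménard, T. Kozuno, M. Valko, V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. ICML, 2025.
- C. Fiegel, P. Ménard, T. Kozuno, M. Valko, V. Perchet. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242, 2026.
- M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 1995.
- S. Hait, P. Li, H. Luo, M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.
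- S. Ito, H. Luo, T. Tsuchiya, Y. Wu. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. COLT, 2025.
- S. Mannor, J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.
- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
- A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT, 2013.
- A. Saha, A. Krishnamurthy. Efficient and optimal algorithms for contextual dueling bandits under realizability. ALT, 2022.
- C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
- Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.

## A Proofs of the theoretical guarantees

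### A.1 The hard game

**Proof of Lemma 4.** The payoff vectors are
$$
\begin{aligned}
A^\top x&=\big(\gamma x^2-\|\xi\|_1,\ \ \|\xi\|_1-\gamma x^1,\ \ (x^1-x^2)\mathbf 1+H^\top\xi\big),\\
Ay&=\big(\|\zeta\|_1-\gamma y^2,\ \ \gamma y^1-\|\zeta\|_1,\ \ (y^2-y^1)\mathbf 1+H\zeta\big).
\end{aligned}
$$
Let $U$ be the largest coordinate of $A^\top x$ and $D$ the smallest of $Ay$, so the gap is $G=U-D$. The second coordinates give $U\ge\|\xi\|_1-\gamma$ and $D\le\gamma-\|\zeta\|_1$. This proves part 1.

Combine the first two coordinates and an extreme coordinate of the last block with weights $(1,1,\gamma)$. Since the rows of $H$ come in opposite pairs,
$$
(2+\gamma)U\ge\gamma\max_j(H^\top\xi)_j,\qquad (2+\gamma)D\le-\gamma\|H\zeta\|_\infty. \tag{9}
$$
Weights $(2,0,\gamma)$ give
$$
(2+\gamma)D\le2\|\zeta\|_1-\gamma(y^1+y^2)=(2+\gamma)\|\zeta\|_1-\gamma.
$$
Now let $G\le\gamma/40$. Part 1 gives $\|\xi\|_1\le3\gamma\le1/2$, so $(2+\gamma)U\ge-\gamma/2$ by (9). Hence
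$$
\|\zeta\|_1\ge\frac{\gamma}{2(2+\gamma)}-G\ge\frac{3\gamma}{13}-\frac\gamma{40}\ge\frac\gamma5,
$$
and $\|\bar\xi\|_1\le15$. Finally, (9) gives $\Psi(\xi,\zeta)\le13G/(6\gamma)$. Dividing by $\|\zeta\|_1$ proves part 2. ∎

**Proof of Lemma 5.** Let $\beta=2^{-6}$, so that $c_1=\beta^2$. Let $W$ be the Sylvester–Hadamard matrix of order $\ell$. Its first row is $\mathbf 1^\top$, and $W^\top W=\ell I$.

Draw $\iota$ uniformly from $[m]$. Given $\iota$, draw independent vectors $f_1,\dots,f_m\in\{-1,1\}^\ell$. The vector $f_\iota$ is uniform on the whole cube, and each other $f_i$ is uniform among vectors with sum zero. The rows of $H$ are $\pm W_2,\dots,\pm W_\ell,\pm f_1,\dots,\pm f_m$.

Let $n_i$ be the number of coordinates of $f_i$ that the algorithm reads, through either sign. Let $\xi^{(i)}$ be the total weight of $\xi$ on $\pm f_i$.

*Step 1: the algorithm does not find $\iota$.* Consider a null experiment in which $f_\iota$ also has sum zero. There, $\iota$ is independent of the algorithm's run. By Markov's inequality, $n_\iota>\beta\ell$ has probability at most $\beta$, and $\xi^{(\iota)}>\beta^2$ has probability at most $15/(m\beta^2)\le\beta$.

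By exchangeability, in both experiments we may generate the values of $f_\iota$ in the order they are first read. In the null experiment, let $F_s$ be the sum of the first $s$ values. Then $\mathbb EF_s^2\le s$, and the next value has conditional mean $-F_s/(\ell-s)$. A sign with mean $\lambda$ has KL divergence at most $\lambda^2$ from a fair sign. The divergence between the two laws of the first $\lfloor\beta\ell\rfloor$ values is therefore at most
$$
\sum_{s<\lfloor\beta\ell\rfloor}\frac{s}{(\ell/2)^2}\le2\beta^2.
$$
By Pinsker's inequality, these values can be coupled to agree with probability at least $1-\beta$. Use the same remaining randomness in both experiments. If the values agree and the null run has $n_\iota\le\beta\ell$, then the runs coincide.

In the real experiment, $\mathbb E|f_\iota^\top\mathbf 1|\le\sqrt\ell$. One more use of Markov's inequality shows that, with probability at least $1-4\beta$,
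$$
n_\iota\le\beta\ell,\qquad \xi^{(\iota)}\le\beta^2,\qquad |f_\iota^\top\mathbf 1|\le\sqrt\ell/\beta. \tag{10}
$$

*Step 2: a successful $\zeta$ is spread out.* Suppose that (10) holds and $\Psi(\xi,\zeta)\le c_1/\sqrt\ell$. All rows other than $\pm f_\iota$ have sum zero, so
$$
\max_j(H^\top\xi)_j\ge\xi^\top H\mathbf 1/\ell\ge-\beta/\sqrt\ell.
$$
It follows that $\|H\zeta\|_\infty\le2\beta/\sqrt\ell$. The Hadamard rows then give
$$
\ell\,\|\zeta-\mathbf 1/\ell\|_2^2=\sum_{s=2}^\ell(W_s\zeta)^2\le4\beta^2,
$$
so at most $16\beta^2\ell$ coordinates of $\zeta$ are below $1/(2\ell)$. Thus both of the following events occur:

- $E_1$: at least $\ell/2$ unread coordinates $j$ of $f_\iota$ have $\zeta_j\ge1/(2\ell)$.
- $E_2$: $|f_\iota^\top\zeta|\le2\beta/\sqrt\ell$.

*Step 3: anticoncentration.* Condition on $\iota$ and the algorithm's run. This determines $E_1$ and leaves the unread coordinates of $f_\iota$ as independent fair signs.

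By Erdős (1945), a sum of $n$ independent fair signs with coefficients at least $a$ lies in any open interval of length $2a$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$. The interval defining $E_2$ is covered by at most $4\beta\sqrt\ell+1$ open intervals of length $1/\ell$. Conditioning also on the unread signs with $\zeta_j<1/(2\ell)$, we obtain
$$
\mathbb P(E_1\cap E_2)\le(4\beta\sqrt\ell+1)\sqrt{2/\ell}\le7\beta.
$$
The success probability is at most $11\beta<1/4$. ∎

### A.2 The lower bound

**Proof of Theorem 1.** Consider the two games with identical columns $\pm(1,-1,\dots,-1)^\top$. The gaps of any pair in these games sum to $2$, so $B(1)\ge1$. If $d<2^{24}$ and $c\le2^{-48}$, the hypothesis can hold only for $T=1$, where the conclusion follows.

Now let $d\ge2^{24}$ and $m=\lfloor d/4\rfloor$. Let $\ell_*$ be the largest power of two not exceeding $m$, so $m\ell_*\ge d^2/50$. We use the game (7), with $H$ from Lemma 5 for some $\ell\le\ell_*$. Each player has at most $d$ actions. We pad to exactly $d$ with copies of the first action. Merging copies preserves the gap.

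*Case 1: $T\le c_1m\ell_*$.* Take $\gamma=1/6$. Let $\ell$ be the smallest power of two with $\ell\ge2^{22}$ and $c_1m\ell\ge T$. Then $\ell=\mathcal O(1+T/d)$, and at most $c_1m\ell$ entries of $H$ are observed before round $T$.

*Case 2: $T>c_1m\ell_*$.* Take $\ell=\ell_*$ and $\gamma^2=c_1m\ell/(36T)$. By Lemma 4, a round with gap at most $B(t)$ observes $H$ with conditional probability
$$
\|\xi\|_1\|\zeta\|_1\le\big(\gamma+B(t)/2\big)^2\le2\gamma^2+B(t)^2/2.
$$
Count the rounds $t<T$ that have gap at most $B(t)$ and observe $H$. For $c\le c_1/450$, the expected count is at most
$$
2\gamma^2T+cd^2/2\le c_1m\ell/9.
$$
The count therefore exceeds $c_1m\ell$ with probability at most $1/9$.

In both cases, with probability at least $2/3-1/9>1/4$, the learner observes at most $c_1m\ell$ entries of $H$ before round $T$ and has gap at most $B(T)$ in that round. A query algorithm can simulate the learner and output the pair $(\bar\xi,\bar\zeta)$ of round $T$. It gives an arbitrary admissible output if the query budget would be exceeded or the pair is inadmissible.

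If $B(T)\le c_1\gamma^2/(11\sqrt\ell)$, then $B(T)\le\gamma/40$, and Lemma 4 shows that this algorithm contradicts Lemma 5. Hence
$$
B(T)>\frac{c_1\gamma^2}{11\sqrt\ell}.
$$
This is $\Omega(\min\{1,\sqrt{d/T}\})$ in Case 1 and $\Omega(d^{3/2}/T)$ in Case 2, which proves the first claim.

For $\sigma>0$ we add the standard bandit bound. By Mannor and Tsitsiklis (2004, Theorem 1), there are constants $c_2,\epsilon_0,\delta_0>0$ with the following property. For $\epsilon<\epsilon_0$, finding an $\epsilon$-optimal arm with probability $1-\delta_0$ in every $d$-armed Bernoulli bandit requires $c_2d/\epsilon^2$ expected samples on some instance.

Multiply the Bernoulli losses by $\sigma$ and use them in a game with identical columns. Let $\delta\le\delta_0/2$. By Markov's inequality, an arm drawn from $x_T$ is $\epsilon$-optimal with probability at least $1-\delta_0$ for every $\epsilon>2B(T)/(\sigma\delta_0)$. Thus $B(T)=\Omega(\sigma\min\{1,\sqrt{d/T}\})$. Since $r_\sigma(T)\le r_0(T)+\sigma\min\{1,\sqrt{d/T}\}$, decreasing $c$ proves the second claim. ∎

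### A.3 Attempt length and exposure

**Proof of Lemma 6.** The coordinates of $X_t$ and $Y_t$ are nondecreasing, and $\tau_t\le5$ throughout. Each phase thus shrinks a baseline coordinate by a factor of at most five. In phase $k$ we have $p_i,q_j\ge5^{-k}/d$, so
$$
\log(5/p_i)\le L,\qquad\log(5/q_j)\le L. \tag{11}
$$

The length bound follows the logarithmic potential argument of Zhang (2026). We use $s\le2\log(1+s)$ for $s\in[0,2]$. Since $\kappa_{t,i}\le d\alpha\le1$ and $1+\kappa_{t,i}=X_{t+1,i}/X_{t,i}$, (11) gives $\sum_t\kappa_{t,i}\le2L$. Summing (5) over $n$ learning rounds gives $nd\alpha\le4d+4dL\le8dL$. Hence $n\le N$.

Consequently $S_{t,i}\le2NX_{t,i}$, which gives $w_{t,i}X_{t,i}\ge1/(2d)$.

Next, $X_{t,i}\le2S_{t,i}$. This is clear for $t=1$ and follows from $X_{t,i}\le2X_{t-1,i}$ otherwise. Therefore
$$
\sum_{t\le n}\frac{X_{t,i}}{S_{t,i}}\le2\log\frac{S_{n+1,i}}{S_{1,i}}\le2\log\frac5{p_i}\le2L.
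$$
It follows that $\sum_t\langle w_t,X_t\rangle\le4N+2NL\le3NL$.

Finally, regard $(X,Y)$ as equal to $(p,q)$ during the warm-up. At most $2N$ rounds precede a variance test, and $\tau<4$ in each of them. Chebyshev's sum inequality for two nondecreasing sequences gives
$$
P_{t,ij}\ge\frac1{16}\Big(Np_iq_j+\sum_{s<t}X_{s,i}Y_{s,j}\Big)\ge\frac{S_{t,i}S'_{t,j}}{32N}\ge\frac N{32d^2w_{t,i}w'_{t,j}}.\qquad∎
$$

### A.4 Concentration

Let $\mathbb E_t$ denote expectation given the history before learning round $t$.

**Lemma 9 (Simultaneous estimation bounds).** *With probability at least $1-8Nd^2e^{-L}$, the following event $\mathcal G$ holds. At every variance test, for all $i,j$,*
$$
\sigma_{ij}^2+(M_{t,ij}-A_{ij})^2\le V_{t,ij}\le4\sigma^2+\frac{88L}{P_{t,ij}}. \tag{12}
$$
*After every learning round $n$, for all $i$,*
$$
\sum_{t\le n}(\hat g_{t,i}-\mathbb E_tg_{t,i})\le L+2\sum_{t\le n}\mathbb E_tg_{t,i}^2, \tag{13}
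$$
*and the same holds for $h$.*

*Proof.* If $\chi\in[0,1]$ has mean $\lambda$, then $\mathbb Ee^{\chi}\le e^{2\lambda}$ and $\mathbb Ee^{-\chi}\le e^{-\lambda/2}$. Consider an adapted sequence $\chi_s\in[0,1]$ with conditional means $\lambda_s$. By Ville's inequality, each of
$$
\sum\chi_s\le2\sum\lambda_s+L,\qquad\sum\lambda_s\le2\sum\chi_s+2L \tag{14}
$$
holds for all prefixes with probability at least $1-e^{-L}$.

Fix an entry. For its first $n\le2N$ payoffs, let $M$ be their mean and $s^2$ their mean squared deviation from $A_{ij}$. Apply Hoeffding's inequality for each $n$, and apply (14) to $(R-A_{ij})^2/4$. Outside an event of probability $(4N+2)e^{-L}$, all such $n$ satisfy
$$
(M-A_{ij})^2\le\frac{2L}n,\qquad s^2\le2\sigma_{ij}^2+\frac{4L}n,\qquad\sigma_{ij}^2\le2s^2+\frac{8L}n.
$$
Since $s^2=\hat s^2+(M-A_{ij})^2$, we obtain
$$
\sigma_{ij}^2+(M-A_{ij})^2\le2\hat s^2+\frac{14L}n\le4\sigma^2+\frac{22L}n.
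$$
The left side is also at most $4$. This proves the first inequality in (12).

Apply (14) once more to the indicators of sampling this entry. Outside an event of probability $e^{-L}$, its current count $n$ satisfies $P_{t,ij}\le2n+2L$. If $n\ge L$, then $22L/n\le88L/P_{t,ij}$. If $n<L$, then $V_{t,ij}\le4\le88L/P_{t,ij}$. This proves the second inequality.

Clipping satisfies $|g-\hat g|\le g^2$ and $\hat g^2\le g^2$. Hence $e^{\hat g}\le1+g+2g^2$, and
$$
\mathbb E_t\exp\big(\hat g_{t,i}-\mathbb E_tg_{t,i}-2\mathbb E_tg_{t,i}^2\big)\le1.
$$
Ville's inequality, applied to the product stopped at the end of the attempt, gives (13) with failure probability $e^{-L}$. The total failure probability is at most $((4N+3)d^2+2d)e^{-L}\le8Nd^2e^{-L}$. ∎

Call a learning round *valid* if it is played and the first inequality in (12) holds for all entries. Validity is determined before the round's actions are drawn, and on $\mathcal G$ every played learning round is valid. In a valid round, (1), (3) and $\tau_t<4$ give
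$$
\mathbb E_tg_{t,i}^2\le\frac{\eta^2a_t^2\nu^2}{w_{t,i}x_{t,i}}\sum_j\frac{w'_{t,j}v_{t,j}^2}{y_{t,j}}\le\frac{16\vartheta a_t^2}{d\alpha\,w_{t,i}X_{t,i}}\sum_j\frac{w'_{t,j}v_{t,j}^2}{Y_{t,j}}.
$$
The symmetric bound holds for $h_t$. Using $a_t\le\alpha$ and $w_{t,i}X_{t,i}\ge1/(2d)$, we get
$$
\mathbb E_tg_{t,i}^2\le32\vartheta a_tK_t,\qquad\mathbb E_th_{t,j}^2\le32\vartheta a_tK_t. \tag{15}
$$
Alternatively, multiply by $w_{t,i}u_{t,i}$, sum over $i$, and use $\sum_i\kappa_{t,i}\le d\alpha$. Adding the column bound gives
$$
\mathbb E_t[Z_t-Z_{t-1}]\le16\vartheta a_tK_t. \tag{16}
$$

### A.5 Gap within an attempt

**Proof of Lemma 7.** Work on $\mathcal G$. The warm-up and the first learning round play $(p,q)$, whose gap is at most $\varepsilon$. Every other played or returned pair is $(x_{n+1},y_{n+1})$ for some $n$ with $16Z_n\le1+Q_n$. Fix such an $n$, and let $\Theta=\sum_{t\le n}(\theta_t+\theta_t')$.

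*Step 1: a lower bound on $\Theta$.* Average the two identities in (4) with weights $u_t$ and $v_t$, and add them. The terms involving $M_t$ cancel. Since $u\log(z/u)\le z-u$,
$$
-\theta_t-\theta_t'\le\langle w_t,z_t-u_t\rangle+\langle w'_t,z'_t-v_t\rangle. \tag{17}
$$

Suppressing indices, the exponent in (6) is $s=-\hat g+ba-\kappa$, where $ba,\kappa\in[0,1/12]$. We have $e^s\le1+s+s^2$ because $s\le13/12$. Also $s^2\le3(\hat g^2+b^2a^2+\kappa^2)$. Therefore
$$
e^s-1\le-g+4g^2+\tfrac54ba-\tfrac34\kappa.
$$
Multiply by $u$ and use $\frac54bu\le2b^2X+u^2/(4X)$. This gives
$$
z_{t+1,i}-u_{t,i}\le-u_{t,i}g_{t,i}+4u_{t,i}g_{t,i}^2+2b^2a_tX_{t,i}-\frac{a_tu_{t,i}^2}{2X_{t,i}}, \tag{18}
$$
and likewise for columns.

In (17), write $z_t-u_t=(z_t-z_{t+1})+(z_{t+1}-u_t)$ and sum over $t$. Since the scales are nonincreasing,
$$
\sum_{t\le n}\langle w_t,z_t-z_{t+1}\rangle\le\langle w_1,p\rangle=2.
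$$
The first-order terms in (18) cancel between the players, because
$$
\sum_iw_{t,i}u_{t,i}g_{t,i}=u_{t,I_t}v_{t,J_t}\rho_t=-\sum_jw'_{t,j}v_{t,j}h_{t,j}.
$$
Using Lemma 6 for the bonus terms, we obtain
$$
-\Theta\le4+4Z_n+12b^2\alpha NL-\tfrac12Q_n\le\tfrac12\eta\varepsilon-\tfrac14Q_n. \tag{19}
$$
The last step uses $16Z_n\le1+Q_n$, $12b^2\alpha NL=393216L^4$ and $\eta\varepsilon=2^{20}L^4$.

*Step 2: comparison with each action.* We have $w_{t,i}\mathbb E_tg_{t,i}=\eta a_t((A-M_t)v_t)_i$. Together with (4) and (6), this gives
$$
\eta a_t(Av_t)_i-\theta_t=w_{t,i}(ba_t+\Gamma_{t,i}),\qquad
\Gamma_{t,i}=\log\frac{z_{t,i}}{z_{t+1,i}}+\mathbb E_tg_{t,i}-\hat g_{t,i}-\kappa_{t,i}.
$$
By (6), $z_{t+1,i}\le e^{13/12}<3$. The logarithms therefore telescope to at least $\log(p_i/3)\ge-L$. Combining this with (13), (15) and Lemma 6, every $n'\le n$ satisfies
$$
\sum_{t\le n'}\Gamma_{t,i}\ge-D,\qquad\text{where }D=4L+64\vartheta Q_n.
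$$
Summation by parts against the nonincreasing positive sequence $w_{t,i}$ gives $\sum_{t\le n}w_{t,i}\Gamma_{t,i}\ge-w_{1,i}D$. The same argument applies to columns. Thus
$$
\begin{aligned}
\eta\big(A(Y_{n+1}-q)\big)_i&\ge\sum_{t\le n}\theta_t+b\sum_{t\le n}a_tw_{t,i}-w_{1,i}D,\\
-\eta\big(A^\top(X_{n+1}-p)\big)_j&\ge\sum_{t\le n}\theta'_t+b\sum_{t\le n}a_tw'_{t,j}-w'_{1,j}D.
\end{aligned} \tag{20}
$$

*Step 3: the baseline controls $Q_n$.* Average (20) with weights $p$ and $q$, add, and drop the bonus terms. This yields
$$
\Theta-4D\le\eta\sum_{t\le n}a_t(p^\top Av_t-u_t^\top Aq)\le4\eta\operatorname{Gap}(p,q)\le4\eta\varepsilon.
$$
With (19), we get $(\frac14-256\vartheta)Q_n\le\frac92\eta\varepsilon+16L$. Hence $Q_n\le40\eta\varepsilon$ and
$$
D\le4L+2560\vartheta\eta\varepsilon=4L+2560L/C_0\le5L.
$$

*Step 4: the gap and the new margin.* Since $w_{1,i}=1+1/(dp_i)$, we have $w_{1,i}D\le5L+\eta\mu/p_i$, and similarly for columns. Add the two inequalities in (20), divide by $\eta$, and apply (19). For all $i,j$,
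$$
\begin{aligned}
&(A^\top X_{n+1})_j-(AY_{n+1})_i+\frac b\eta\sum_{t\le n}a_t(w_{t,i}+w'_{t,j})\\
&\qquad\le\operatorname{Gap}_\mu(p,q)+\frac\varepsilon2+\frac{10L}\eta\le2\varepsilon.
\end{aligned} \tag{21}
$$
Dividing by $\tau=\tau_{n+1}\ge1$ shows that $\operatorname{Gap}(x_{n+1},y_{n+1})\le2\varepsilon$.

If the pair is returned, then $\tau\in[4,5]$. Lemma 6 gives $w_{t,i}\ge1/(2d\tau x_{n+1,i})$, so
$$
\frac b{\eta\tau}\sum_{t\le n}a_tw_{t,i}\ge\frac{32L(\tau-1)}{\eta d\tau^2x_{n+1,i}}\ge\frac\mu{x_{n+1,i}}.
$$
The same holds for columns. Now (21) gives $\operatorname{Gap}_\mu(x_{n+1},y_{n+1})\le2\varepsilon/\tau\le\varepsilon/2$. ∎

### A.6 Success of an attempt

**Proof of Lemma 8.** All scales are at least one. On $\mathcal G$, (12) and Lemma 6 therefore give
$$
V_{t,ij}\le\min\{4,\ 4\sigma^2+2816Ld^2/N\}\,w_{t,i}w'_{t,j}.
$$
By (8), the variance test never fails on $\mathcal G$.

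For the other test, define
$$
F=\sum_{t\text{ valid}}\frac{Z_t-Z_{t-1}}{1+Q_t}.
$$
By (11), $K_t\le e^{2L}$, so $Q_t\le4e^{2L}$. Both $Q_t$ and validity are determined before round $t$ is sampled. Hence (16) gives
$$
\mathbb EF\le16\vartheta\,\mathbb E\sum_t\frac{Q_t-Q_{t-1}}{1+Q_t}\le16\vartheta\log(1+4e^{2L})\le48\vartheta L.
$$
On $\mathcal G$ we have $Z_n\le(1+Q_n)F$ for every $n$, so an abort requires $F>1/16$. By Markov's inequality, this has probability at most $768\vartheta L\le1/2$. ∎

### A.7 The global guarantees

**Proof of Theorem 2.** Attach the subscript $k$ to the parameters of phase $k$. Let $N_k$ be the smallest budget in that phase's list that satisfies (8). By (1) and $\varepsilon_k\le4$,
$$
N_k\le\frac{64C_0^4L_k^{12}d}{\varepsilon_k^2},\qquad
N_k=\mathcal O\Big(\frac{L_k^{12}\sigma^2d}{\varepsilon_k^2}+\frac{L_k^{13/2}d^{3/2}}{\varepsilon_k}\Big). \tag{22}
$$
The budgets of all attempts in phase $k$ with $N\le N_k$ sum to at most $2L_kN_k$. Call the phase *bad* if $\mathcal G$ fails in one of these attempts or if all of them abort. By Lemmas 8 and 9, given the history at its start, the phase is bad with probability at most
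$$
16L_kN_kd^2e^{-L_k}+2^{-L_k}\le d^34^ke^{-L_k/2}+2^{-L_k}\le\delta2^{-k-1}.
$$
Here we used (22) and the definition of $L_k$. With probability at least $1-\delta$, no phase is bad. Work on this event.

The uniform pair has $\operatorname{Gap}_{\mu_0}\le2+2d\mu_0\le4=\varepsilon_0$. The margins $\mu_k=5\varepsilon_k/(C_0dL_k^3)$ decrease with $k$. By induction and Lemma 7, the baseline of phase $k$ has $\operatorname{Gap}_{\mu_k}\le\varepsilon_k$, and every pair played in that phase has gap at most $2\varepsilon_k$.

By Lemma 6, phase $k$ lasts at most $4L_kN_k$ rounds. Suppose global round $t$ lies in phase $k$. Summing (22) geometrically over the phases up to $k$ gives
$$
t=\mathcal O\Big(\frac{L_k^{13}d}{\varepsilon_k^2}\Big),\qquad
t=\mathcal O\Big(\frac{L_k^{13}\sigma^2d}{\varepsilon_k^2}+\frac{L_k^{15/2}d^{3/2}}{\varepsilon_k}\Big).
$$
Together with $\varepsilon_k\le4$, these imply $\varepsilon_k=\mathcal O(L_k^8\,r_\sigma(t))$. If $2^k\le t$, then $L_k=\mathcal O(\log(dt/\delta))$ and the claim follows. Otherwise the gap is at most $2\varepsilon_k\le8/t\le8r_\sigma(t)$. ∎

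**Proof of Theorem 3.** Let $T_0$ be the first $T$ with $\Sigma_B(T)>Cd^2\log(d/\delta)$, or infinity if there is none. Before round $T_0$, run Algorithm 1 with confidence parameter $\delta/2$ on the odd rounds. In each even round $t$, mix each strategy of the preceding round with the uniform strategy, giving the latter weight $B(t)/4$. Record the observed entry without passing it to Algorithm 1.

Rounds with $B(t)=2$ impose no constraint. Every other $t<T_0$ has $B(t)\ge C\log^8(dt/\delta)\,r_0(t)$. Also $r_0(\lceil t/2\rceil)\le2r_0(t)$. For large enough $C$, Theorem 2 therefore bounds the gap of the unmixed pair by $B(t)/2$ in all these rounds, with probability at least $1-\delta/2$. By convexity of the gap, mixing adds at most $B(t)/2$.

Suppose $T_0$ is finite. Since $B$ is nonincreasing and $B(1)\le2$,
$$
\sum_{t<T_0,\ t\text{ even}}B(t)^2\ge\frac{\Sigma_B(T_0)-4}2.
$$
An even round samples each entry with conditional probability at least $B(t)^2/(16d^2)$. The probability that some entry remains unseen at round $T_0$ is thus at most
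$$
d^2\exp\Big(-\frac{\Sigma_B(T_0)-4}{32d^2}\Big)\le\frac\delta2
$$
for large enough $C$. If all entries have been seen, the players know $A$ and play an exact equilibrium from round $T_0$ onward. ∎
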